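# SHARP COHERENCE-BASED ERROR BOUNDS FOR GENERALIZED BASIS-PURSUIT DE-QUANTIZING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the worst-case error of $\ell_q$ minimization ($0<q\le1$) under an $\ell_p$ constraint ($p\ge2$) when only the coherence $\mu$ of the dictionary is known. We prove an explicit error bound for approximately $k$-sparse signals that holds for every $q$ whenever $\Delta=1-(2k-1)\mu>0$. Both of its constants are optimal for infinitely many parameters, and both are asymptotically optimal for large $k$. We also determine the best noise constant up to an absolute factor for all $\mu$, $q$, and $k\ge2$. For fixed $k$ and $\Delta\to0$, this constant has order $\Delta^{-1}$ if $q=1$, but equals $(1+o(1))\Delta^{-1/2}$ for every $q<1$. It eventually coincides with the constant of combinatorial $\ell_0$ minimization if and only if $q\le1/2$.

*Index Terms*— Sparse signal recovery, coherence, de-quantizing, non-convex minimization, optimal constants.

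## 1. INTRODUCTION

We wish to estimate an approximately $k$-sparse vector $x\in\mathbb C^{n_a}$ from
$$z=Ax+n,\qquad \|n\|_p\le\eta, \tag{1}$$
where the dictionary $A\in\mathbb C^{m\times n_a}$, $n_a\ge m$, has unit-norm columns and $2\le p\le\infty$. Rounding errors, for instance, fit this model with $p=\infty$. For $0<q\le1$ and $\varepsilon\ge\eta$, Pope, Studer, and Baes [1] analyzed the program
$$(\mathrm{BPDQ}_{p,q})\qquad \text{minimize } \|\hat x\|_q\ \text{ s.t. }\ \|z-A\hat x\|_p\le\varepsilon .$$
The case $q=1$ was introduced in [2], and $(p,q)=(2,1)$ is basis pursuit de-noising (BPDN). The guarantee in [1] deteriorates rapidly as $q$ decreases, although a smaller $q$ promotes sparsity more strongly.

**Contributions:** We show that any error vector for a dictionary of coherence $\mu$ can be compared with a function on an interval of length $1+1/\mu$. This gives an error bound for all $q$ in the largest possible sparsity range, with a noise constant that improves on earlier ones even for (BPDN). We then construct dictionaries on which solutions of $(\mathrm{BPDQ}_{p,q})$ approach the bound. Finally, we quantify the gain in worst-case stability obtained by taking $q<1$.

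**Notation:** The set $\mathcal X$ indexes the $k$ largest entries of $x$ in magnitude, and $x_{\mathcal S}$ is obtained by zeroing the entries outside $\mathcal S$. A matrix with unit-norm columns $a_i$ has coherence at most $\mu>0$ if $|\langle a_i,a_j\rangle|\le\mu$ for $i\ne j$. We write $1_N$ for the all-ones vector, $s_+=\max\{s,0\}$, and
$$M=1+\mu^{-1},\qquad g=M-2k,\qquad \Delta=\mu g=1-(2k-1)\mu,\qquad \gamma_p=m^{\frac12-\frac1p}.$$

## 2. BACKGROUND

For $k$-sparse $x$ and $p=2$, Donoho, Elad, and Temlyakov [3] bounded the error of $\ell_0$ minimization by $\Delta^{-1/2}(\eta+\varepsilon)$ under the condition
$$k<(1+\mu^{-1})/2. \tag{2}$$
For (BPDN), they obtained the constant $(1-(4k-1)\mu)^{-1/2}$ in half of this range. Tseng [4] enlarged the range, and Cai, Wang, and Xu reached (2), which they showed cannot be relaxed.

**Theorem 1** ([5, Thm. 2.1]). *If $x$ is $k$-sparse, $p=2$, and (2) holds, then the solution of (BPDN) satisfies*
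$$\|x-\hat x\|_2\le\frac{\sqrt{3(1+\mu)}}{\Delta}(\eta+\varepsilon).$$

Approximately sparse signals are treated in [6]. The restricted-isometry bound of Cai and Zhang [7], expressed through $\mu$, has noise constant $\sqrt{2(1+(k-1)\mu)}/\Delta$. Versions for cumulative coherence and for penalized programs appear in [8, 9]. For general $p$ and $q$, we start from the following result.

**Theorem 2** ([1, Thm. 3]). *If*
$$k+2^{1/q-1}k^{1/q}<1+\mu^{-1}, \tag{3}$$
*then the solution of $(\mathrm{BPDQ}_{p,q})$ satisfies*
$$\|x-\hat x\|_2\le C'\gamma_p(\eta+\varepsilon)+C''\|x-x_{\mathcal X}\|_q,$$
*where $C'$ and $C''$ depend only on $\mu$, $k$, and $q$.*

The statement printed in [1] has $\|x-x_{\mathcal X}\|_1$ in the last term, whereas the proof produces the $\ell_q$ quasi-norm. Theorem 4 below shows that the $\ell_1$ version fails for $q<1$.

Condition (3) only permits $k=O(\mu^{-q})$. Part of this loss is known to be avoidable. The comparison of sparseness measures by Gribonval and Nielsen [10] carries the $\ell_1$ analysis of exactly sparse signals over to every $q<1$; see also [11]. That route retains the $\ell_1$ constants and therefore shows no benefit of non-convexity. The $q$-dependent coherence bound in [12] involves a parameter determined by the unknown error vector, while the results in [13, 14] are formulated through restricted isometry constants. To our knowledge, the optimal noise constant under (2) has not been determined for any $q\in(0,1]$.

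## 3. SHARP RECOVERY GUARANTEES

Assume (2), and define
$$\varphi_q(\nu)=\frac{(1+\nu^{1-1/q})^2}{1+\nu^{1-2/q}},\qquad \Phi=\max_{1\le\nu\le M/k-1}\varphi_q(\nu).$$
With $\tau=\nu^{-1/q}$, the derivative $\varphi_q'(\nu)$ has the sign of $q\tau^{2-q}+(2-q)\tau-2(1-q)$. Thus $\varphi_q$ increases up to a point $\nu_q>1$ and decreases afterwards, so the maximum is attained at $\nu_*=\min\{\nu_q,M/k-1\}$. For example, $\nu_1=\infty$ and $\nu_{1/2}=(1+\sqrt3)/2$.

**Theorem 3.** *Let $A$ have coherence at most $\mu$, and assume (1), (2), and $\eta\le\varepsilon$. Every solution $\hat x$ of $(\mathrm{BPDQ}_{p,q})$ satisfies*
$$\|x-\hat x\|_2^q\le\big(C\gamma_p(\eta+\varepsilon)\big)^q+\big(D\|x-x_{\mathcal X}\|_q\big)^q, \tag{4}$$
*where*
$$C=\frac1{\sqrt{1+\mu-\mu k\Phi}},\qquad D=\sqrt M\Big(\frac2{M-2k}\Big)^{1/q}.$$
*The same holds for every feasible $\hat x$ with $\|\hat x\|_q\le\|x\|_q$. Moreover,*
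$$C\le\frac{q\sqrt{1+\mu}}{\Delta}+\sqrt{\frac{1-q}{\Delta}}. \tag{5}$$

*Proof.* The proof is given in Appendix A. □

For $q=1$, the bound (4) reads
$$\|x-\hat x\|_2\le\frac{\sqrt{1+\mu}}{\Delta}\Big(\gamma_p(\eta+\varepsilon)+2\sqrt\mu\,\|x-x_{\mathcal X}\|_1\Big).$$
The noise constant is smaller than that of Theorem 1 by a factor $\sqrt3$, and it is also smaller than the (BPDN) constants from [3, 7]. At $q=1$, the second constant is the one that the argument of [1, 6] yields. (The formula printed in [1] lacks the factor 2, which Theorem 4 shows is needed.) As $q\to0$, the constant $C$ tends to the $\ell_0$ constant $\Delta^{-1/2}$.

To discuss optimality, let $K=K_q(k,\mu)$ be the smallest number such that
$$\|x-\hat x\|_2\le K\gamma_p(\eta+\varepsilon)$$
holds for all dictionaries of coherence at most $\mu$, all $p\ge2$, all $k$-sparse $x$, all $\|n\|_p\le\eta\le\varepsilon$, and all solutions $\hat x$. No constant $C'$ in a statement like Theorem 2 can be smaller than $K$.

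**Theorem 4.** *Assume (2).*

1. *We have $\Delta^{-1/2}\le K\le C$, and $K=C$ if $k\nu_*$ is an integer. In particular, $K=C$ if $1/\mu$ is an integer and $M\le(1+\nu_q)k$. The latter condition is vacuous for $q=1$.*
2. *If $M$ is an even integer, then $D$ cannot be lowered in (4), whatever constant replaces $C$.*
3. *If $k\to\infty$ with $q$ and $M/k$ fixed, then both $C$ and $D$ are optimal up to a factor $1+o(1)$.*
4. *The value of $K$ is unchanged if $p$ is restricted to any single value in $(2,\infty]$.*
5. *If $q<1$, then (4) with $\|x-x_{\mathcal X}\|_1$ in place of $\|x-x_{\mathcal X}\|_q$ fails for every choice of constants depending only on $\mu$, $k$, and $q$.*

*Proof.* The proof is given in Appendix B. □

Part 4 shows that the factor $\gamma_p$ is also necessary. If only $p=2$ is allowed, our construction proves sharpness of the noise constant for the wider class of estimates covered by Theorem 3. We do not claim it for exact minimizers in that case.

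## 4. COMPARISON OF QUASI-NORMS

### 4.1. Worst-case noise amplification

As an example, take $\mu=1/109$ and $k=50$. Theorem 1 gives the noise constant $18.97$. Theorems 3 and 4 show that the optimal constants are $K_1\approx10.95$ and $K_{1/2}\approx5.54$. For this coherence and $q=1/2$, Theorem 2 applies only when $k\le7$.

The next result gives the order of $K$ with no integrality assumption. A further gain over (5) appears when $g<1$, that is, very close to the threshold (2).

**Theorem 5.** *Assume (2) and $k\ge2$. Let $\Gamma=g$ if $g\ge1$, and $\Gamma=g+g^{q/2}-q\sqrt g$ if $g<1$. Then, for every $0<q\le1$,*
$$\frac\Lambda8\le K\le11\Lambda,\qquad\text{where}\quad \Lambda=\max\Big\{\frac1{\sqrt\Delta},\ \frac q{\mu\Gamma}\Big\}.$$

### 4.2. Behavior at the threshold

For $q=1$, Theorem 5 says that $K$ has order $1/\Delta$. Every non-convex exponent reduces this to its square root.

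**Theorem 6.** *Fix $k\ge1$ and $0<q<1$. Then $K\sqrt\Delta\to1$ as $\mu\uparrow1/(2k-1)$. If $q\le1/2$, then $K=\Delta^{-1/2}$ for all $\mu$ sufficiently close to this limit. If $q>1/2$, then $K>\Delta^{-1/2}$ for every $0<\mu<1/(2k-1)$.*

Both theorems are proved in Appendix C.

## 5. CONCLUSION

We have obtained an error bound for $(\mathrm{BPDQ}_{p,q})$ on the full range (2), with constants that are exactly optimal in the cases of Theorem 4 and asymptotically optimal at every fixed ratio $M/k$. In contrast to what (3) suggests, taking $q<1$ improves worst-case stability. Near the threshold, any $q\le1/2$ attains the noise constant of $\ell_0$ minimization. An exact formula for $K$ at all parameters, and the optimal constant for exact minimizers at $p=2$, remain open.

## A. PROOF OF THEOREM 3

Throughout the appendices, $B$ is a matrix of any size with unit-norm columns and coherence at most $\mu$. We frequently use $\mu M=1+\mu$. If $a_i\overline{b_i}\ge0$ for all $i$, then bounding the off-diagonal Gram entries as in [3] gives
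$$\operatorname{Re}\langle Ba,Bb\rangle\ge(1+\mu)\sum_i|a_i||b_i|-\mu\|a\|_1\|b\|_1. \tag{6}$$
The tangents at $1$ to the concave function $s^q$ and the convex function $s^{q-1}$ give, for $s\ge0$,
$$s^q\le1+q(s-1),\qquad \omega(s):=s^q-s-(1-q)s(1-s)\ge0. \tag{7}$$

For a vector $h$, let $u_1\ge u_2\ge\cdots$ be the magnitudes of its entries, padded with zeros. We order the columns of $B$ accordingly. For $h$, and for a step function $f\ge0$ on $(0,M]$, put
$$\xi(h)=\sum_{i>k}u_i^q-\sum_{i\le k}u_i^q,\qquad \xi(f)=\int_k^Mf^q-\int_0^kf^q.$$
Norms of functions are taken in $L^2(0,M)$.

Splitting an error vector by the size of its entries is a familiar device; see, e.g., [15]. We clip it at a level for which the cross term in $\|Bh\|_2^2$ is nonnegative.

**Lemma 7.** *Let $\|h\|_1=M$. There is $t\in[0,1]$ such that $r_i=\min\{u_i,t\}$ satisfies $\sum_ir_i=Mt$, and at most $M$ of the $u_i$ exceed $t$. The function $f(s)=\max\{u_{\lceil s\rceil},t\}$ satisfies $\int_0^M f=M$ and*
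$$(1+\mu)\|f-1\|_2^2\le\|Bh\|_2^2, \tag{8a}$$
$$\|f\|_2^2-\|h\|_2^2=V:=\sum_ir_i(t-r_i)\ge0, \tag{8b}$$
$$\xi(f)\le\xi(h). \tag{8c}$$

*Proof.* If $h$ has at most $M$ nonzero entries, take $t=0$. Otherwise, $\sum_i\min\{u_i,t\}-Mt$ is positive for small $t>0$ and nonpositive at $t=1$, and we take a root in $(0,1]$. In both cases, the number $n_w$ of entries exceeding $t$ is at most $M$. Put $w=u-r$. Then $f(s)=t+w_{\lceil s\rceil}$, so $\int f=Mt+\|w\|_1=M$.

Give $w$ and $r$ the phases of $h$, so that $h=\tilde w+\tilde r$. Since $r_i=t$ whenever $w_i>0$, inequality (6) gives
$$\operatorname{Re}\langle B\tilde w,B\tilde r\rangle\ge\big((1+\mu)t-\mu Mt\big)\|w\|_1=0.$$
Using (6) again, we obtain
$$\|Bh\|_2^2\ge\|B\tilde w\|_2^2\ge(1+\mu)\Big(\|w\|_2^2-\frac{\|w\|_1^2}M\Big)=(1+\mu)\|f-1\|_2^2.$$

Next, $(M-n_w)t=\sum_{i>n_w}u_i$. Multiplying by $t$ gives (8b). Since $u_i\le t$ for $i>n_w$, the same identity gives $(M-n_w)t^q\le\sum_{i>n_w}u_i^q$, and hence $\int_0^M f^q\le\sum_iu_i^q$. Together with $\int_0^kf^q\ge\sum_{i\le k}u_i^q$, this proves (8c). □

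Call a function *two-level* if it equals some $a>0$ on $(0,k]$, equals $a\nu^{-1/q}$ on $(k,k+k\nu]$, and vanishes elsewhere, where $1\le\nu\le M/k-1$. Such a function $f_*$ has $\xi(f_*)=0$ and
$$\min_{c>0}\|cf_*-1\|_2^2=M-\frac{(\int f_*)^2}{\int f_*^2}=M-k\varphi_q(\nu). \tag{9}$$
It is not constant, because $\xi(1)=g>0$. Therefore $d:=\sqrt{M-k\Phi}$ is positive, and $C=1/(d\sqrt\mu)$.

**Lemma 8.** *Every step function $f\ge0$ on $(0,M]$ satisfies*
$$\big(\|f-1\|_2/d\big)^q+\xi(f)_+/g\ge1.$$

*Proof.* We express $(f-1)^2$ in terms of $y=|f^q-1|$ by means of
$$c_+(y)=\big((1+y)^{1/q}-1\big)^2\quad(y\ge0),\qquad c_-(y)=\big(1-(1-y)^{1/q}\big)^2\quad(0\le y\le1).$$
The function $c_+$ is convex and increasing. For $0<\lambda\le1$, convexity of $s^{1/q}$ gives $(1+\lambda y)^{1/q}-1\ge(\lambda+\lambda y)^{1/q}-\lambda^{1/q}$. Thus
$$c_+(\lambda y)\ge\lambda^{2/q}c_+(y). \tag{10}$$

We next construct a convex increasing minorant $H$ of $c_-$. For $q=1$, take $H=c_-$ and $y_0=1$. For $q<1$, write $v=(1-y)^{1/q}$. The chord from $(y,c_-(y))$ to $(1,1)$ has slope $2v^{1-q}-v^{2-q}$, which is largest at $v_0=2(1-q)/(2-q)\in(0,1)$. Put $y_0=1-v_0^q$. The line through this steepest chord lies below $c_-$ on $[0,1]$, and hence is tangent to it at $y_0$. Moreover,
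$$c_-''(y)=2q^{-2}v^{1-2q}\big((2-q)v-(1-q)\big)>0\qquad(0\le y\le y_0).$$
Let $H$ equal $c_-$ on $[0,y_0]$ and the chord on $[y_0,1]$.

Since $\sqrt{c_-}$ is concave and vanishes at $0$, we have $2H-yH'\ge0$ on $[0,y_0]$. On $[y_0,1]$, this expression is increasing. So $H(y)/y^2$ is nonincreasing, and
$$H(\lambda y)\ge\lambda^2H(y)\ge\lambda^{2/q}H(y). \tag{11}$$

Now replace $f$ by $\max\{f,1\}$ on $(0,k]$ and by $\min\{f,1\}$ on $(k,M]$. This increases neither $\|f-1\|_2$ nor $\xi(f)$. Let $y_1$ and $y_2$ be the averages of $|f^q-1|$ over these two intervals. Then
$$ky_1+(M-k)y_2=g-\xi(f),$$
and Jensen's inequality gives
$$\|f-1\|_2^2\ge kc_+(y_1)+(M-k)H(y_2). \tag{12}$$
Put $\lambda=1-\xi(f)_+/g$. We may assume $\lambda>0$. If $\xi(f)<0$, decrease $y_1$ and $y_2$ until their weighted sum is $g$, which preserves (12). In all cases, we then have $ky_1+(M-k)y_2=\lambda g$, and so $y_2/\lambda<1$. By (10) and (11),
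$$\|f-1\|_2^2\ge\lambda^{2/q}\big[kc_+(y_1/\lambda)+(M-k)H(y_2/\lambda)\big].$$

The bracket equals $\|f_*-1\|_2^2$ for the following function $f_*$. On $(0,k]$, let $f_*=(1+y_1/\lambda)^{1/q}$. On $(k,M]$, let $f_*=(1-y_2/\lambda)^{1/q}$ if $y_2/\lambda\le y_0$. Otherwise, let $f_*=v_0$ on an initial fraction $(1-y_2/\lambda)/(1-y_0)$ of $(k,M]$, and $f_*=0$ on the rest.

By construction, $\xi(f_*)=0$. The first level is at least $1$ and the second is at most $1$, so $f_*$ is two-level. By (9), the bracket is at least $d^2$. Hence $(\|f-1\|_2/d)^q\ge\lambda$. □

*Proof of Theorem 3.* We first show that every $h$ satisfies
$$\|h\|_2^q\le(C\|Bh\|_2)^q+M^{q/2}\,\xi(h)_+/g. \tag{13}$$
By homogeneity, assume $\|h\|_1=M$. Take $f$ from Lemma 7 and put $F=\|f\|_2$. Then $F^2=M+\|f-1\|_2^2$ and $F\ge\|h\|_2$. For $\tilde f=Mf/F^2$, (8a) and (8c) give
$$\|\tilde f-1\|_2^2=\frac{M\|f-1\|_2^2}{F^2}\le\frac{\|Bh\|_2^2}{\mu F^2},\qquad \xi(\tilde f)_+\le\Big(\frac{\sqrt M}F\Big)^q\xi(h)_+.$$
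Applying Lemma 8 to $\tilde f$ and multiplying by $F^q$ proves (13).

Set $h=\hat x-x$. We use the standard tube and cone constraints, as in [1]. Feasibility and Hölder's inequality give $\|Ah\|_2\le\gamma_p(\eta+\varepsilon)$. Since $x$ is feasible, every solution has $\|\hat x\|_q\le\|x\|_q$. Subadditivity of $s^q$ then gives
$$\xi(h)\le\|h_{\mathcal X^c}\|_q^q-\|h_{\mathcal X}\|_q^q\le2\|x-x_{\mathcal X}\|_q^q.$$
Inserting both bounds in (13) proves (4).

For (5), choose a two-level $f_*$ with $\|f_*-1\|_2=d$. The second inequality in (7) is equivalent to $1-s^q\le q(1-s)+(1-q)(1-s)^2$. Therefore
$$g=\int_0^k(f_*^q-1)+\int_k^M(1-f_*^q)\le q\sqrt M\,d+(1-q)d^2.$$
Solving this quadratic inequality gives $1/d\le q\sqrt M/g+\sqrt{(1-q)/g}$. Division by $\sqrt\mu$ yields (5). □

## B. PROOF OF THEOREM 4

A vector that satisfies the tube and cone constraints need not be the error of a minimizer. The next lemma shows that this distinction does not affect the worst case when $p>2$.

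**Lemma 9.** *We have*
$$K=\sup\big\{\|h\|_2/\|Bh\|_2:\ h\ne0,\ \xi(h)\le0\big\},$$
*where the supremum is over $B$ and $h$. This remains true if $p$ is restricted to one value in $(2,\infty]$.*

*Proof.* The tube and cone constraints give "$\le$", and (13) bounds the supremum by $C$.

Conversely, fix $p>2$ and a pair $B,h$ with $N$ columns and $\xi(h)\le0$. Replace the Gram matrix $G$ by $(1-s)G+sI$ for small $s>0$, and slightly enlarge the largest entry of $h$. With an arbitrarily small change in the ratio, we may thus assume that $B$ is square and invertible and that $\xi(h)<0$. After scaling $h$ and multiplying $B$ by a unitary matrix, we have $Bh=e_1$.

For $m\ge2N$, let $U$ be an $m\times m$ orthogonal matrix whose first column is $1_m/\sqrt m$ and whose next $N-1$ columns are $(e_{2j-1}-e_{2j})/\sqrt2$, $1\le j<N$. The dictionary $A=U\operatorname{diag}(B,I_{m-N})$ has coherence at most $\mu$. Pad $h$ with zeros, let $\mathcal S$ index its $k$ largest entries, and set
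$$x=-h_{\mathcal S},\qquad n=Ah/2,\qquad \eta=\varepsilon=1/(2\gamma_p).$$
Since $\|Ah\|_p=1/\gamma_p$, we have $\|n\|_p=\eta$, and $x+h$ is feasible.

Let $\hat x$ be any solution, and let $y$ consist of its first $N$ entries. Regarding $x$ and $h$ as vectors in $\mathbb C^N$, the vector $B(y-x-h/2)$ consists of the first $N$ entries of $U^*(A\hat x-z)$. The first of these has modulus at most $\gamma_p\varepsilon=1/2$. The others have modulus at most $\sqrt2\,\varepsilon$, which tends to $0$ as $m\to\infty$.

Thus $y$ is bounded, and each of its limit points has the form $x+\lambda h$ with $\lambda\in\mathbb C$. From $\|y\|_q\le\|\hat x\|_q\le\|x+h\|_q$, we get
$$|1-\lambda|^q\|h_{\mathcal S}\|_q^q+|\lambda|^q\|h_{\mathcal S^c}\|_q^q\le\|h_{\mathcal S^c}\|_q^q.$$
Since $|1-\lambda|^q+|\lambda|^q\ge1$ and $\xi(h)<0$, this forces $\lambda=1$. Consequently, $\liminf_m\|\hat x-x\|_2\ge\|h\|_2$, while $\gamma_p(\eta+\varepsilon)=1=\|Bh\|_2$. □

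We use two standard matrices. For an integer $N\le M$, let $B_N$ have the positive semidefinite Gram matrix $(1+\mu)I-\mu1_N1_N^T$. Let $S_L$ be the $(L-1)\times L$ matrix of a regular simplex. Its off-diagonal Gram entries are $-1/(L-1)$, and its kernel is spanned by $1_L$. Dictionaries with a one-dimensional kernel also serve as extremal examples in [5, 16].

*Proof of Theorem 4.* Part 4 and the bound $K\le C$ are contained in Lemma 9 and its proof.

Suppose $1\le\nu\le M/k-1$ and $k\nu$ is an integer. Lemma 9 with $B=B_{k+k\nu}$ and $h=(1_k,\nu^{-1/q}1_{k\nu})$ gives
$$K\ge\big(1+\mu-\mu k\varphi_q(\nu)\big)^{-1/2}.$$
The choices $\nu=1$ and $\nu=\nu_*$ prove part 1. The choice $\nu=\lfloor k\nu_*\rfloor/k$ proves the assertion about $C$ in part 3.

Next, take $L=2\lceil M/2\rceil$, $A=S_L$, $x=(-1_{L/2},0)$, and $\eta=\varepsilon=0$. The feasible points are $x+\lambda1_L$, and their $q$th-power objective is $\frac L2(|1-\lambda|^q+|\lambda|^q)$. Hence $\hat x=x+1_L$ is a solution, and
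$$\|x-\hat x\|_2=\sqrt L\,\Big(\frac2{L-2k}\Big)^{1/q}\|x-x_{\mathcal X}\|_q.$$
This proves part 2 and the rest of part 3.

For part 5, fix $L=\lceil M\rceil$, let $N\to\infty$, and put $s=(2L/N)^{1/q}$ and $\theta=s\sqrt N/L\to0$. Consider
$$A=\begin{pmatrix}\sqrt{1-\theta^2}\,S_L&0\\ \theta N^{-1/2}1_N1_L^T&I_N\end{pmatrix},\qquad x=(0,s1_N),\qquad \eta=\varepsilon=0.$$
The coherence is at most $\max\{1/(L-1),\theta\}$, which is at most $\mu$ for large $N$. It can be made exactly $\mu$ by appending an orthogonal block of two columns with inner product $\mu$.

The feasible points are $(\lambda1_L,(1-\lambda)s1_N)$. Their $q$th-power objective $L|\lambda|^q+2L|1-\lambda|^q$ is minimized only at $\lambda=1$. The error is therefore at least $\sqrt L$, whereas $\|x\|_1=Ns\to0$ for $q<1$. □

## C. PROOFS OF THEOREMS 5 AND 6

We first collect estimates for $g<1$. Let $\xi(h)\le0$ and $\|h\|_1=M$, and take $t,r,f,V$ from Lemma 7. Put
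$$E=\|Bh\|_2,\qquad \delta=\|f-1\|_2\le E,\qquad \mathcal U=\{1,\dots,2k\},\qquad \rho=\sum_{i>2k}u_i.$$
By (8b), $\|h\|_2^2=M+\delta^2-V\le M+E^2$. Since $M<2k+1$, we also have $u_i=r_i\le t$ for $i>2k$.

**Lemma 10.** *In this setting,*
$$W:=g+(1-q)V+\sum_{i>k}\omega(u_i)\le2q\sqrt k\,E+E^2, \tag{14}$$
$$V\ge t\sum_{i\le2k}(t-r_i)=t(\rho-gt). \tag{15}$$

*Proof.* Let $P=\sum_{i\le k}(u_i-1)$, so that $P\le\int_0^k(f-1)\le\sqrt k\,\delta$. We have $\sum_iu_i(1-u_i)=V-\delta^2$ and $\sum_{i\le k}u_i(1-u_i)\le-P$. The definition of $\omega$ therefore gives
$$\sum_{i>k}u_i^q\ge M-k-P+(1-q)(V-\delta^2+P)+\sum_{i>k}\omega(u_i).$$
By $\xi(h)\le0$ and (7), the left side is at most $k+qP$. Rearranging proves (14).

From $\sum_ir_i=Mt$, we get $Y:=\sum_{i\le2k}(t-r_i)=\rho-gt\le\rho$. Since $r$ is nonincreasing, $V\ge r_{2k}Y+(t-r_{2k})\rho\ge tY$. □

*Proof of Theorem 5.* Write $\psi(s)=s^q-qs$. On $[0,1]$, this function is concave and nondecreasing, with $\psi(0)=0$ and $\psi(1)=1-q$. Note that $M>4$ and $\mu<1/3$.

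*Upper bound.* For $g\ge1$, the claim follows from (5). For $g<1$, Lemma 9 reduces it to bounding $\|h\|_2/E$ in the setting above. If $E\ge\sqrt g/4$, then
$$\|h\|_2^2/E^2\le17M/g\le25/\Delta.$$

Suppose instead that $E<\sqrt g/4$. Since $f=t$ on $(2k,M]$, we have $g(1-t)^2\le E^2$, and so $t>3/4$. We claim that
$$W\ge\tfrac14g+\tfrac3{16}\psi(\sqrt g). \tag{16}$$
If $\rho\ge1/4$, then (15) gives $V\ge\frac34(\frac14-g)$, and (16) follows from $\psi(\sqrt g)\le1-q$.

If $\rho<1/4$, then (6) and the Cauchy–Schwarz inequality give
$$\|Bh_{\mathcal U}\|_2^2\ge\frac{\Delta(M-\rho)^2}{2k}\ge\frac{\mu gM(M-1)}{2k}\ge g.$$
Thus $\rho\ge\|Bh_{\mathcal U^c}\|_2\ge\sqrt g-E\ge\sqrt g/2$. For $0<s\le1/4$, we have $s^q-s\ge(1-q)s\ln(1/s)\ge(1-q)s$, and hence
$$(1-q)s(t-s)+\omega(s)\ge s^q-s-\tfrac14(1-q)s\ge\tfrac38\psi(s).$$
Sum this over $s=u_i$ for $i>2k$. Subadditivity and concavity give $W\ge g+\frac38\psi(\rho)\ge g+\frac3{16}\psi(\sqrt g)$, which proves (16).

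Combining (14), (16), and $E^2<g/16$ gives $2q\sqrt k\,E\ge3\Gamma/16$. Also,
$$k\|h\|_2^2\le\tfrac M2\big(M+\tfrac1{16}\big)\le(M-1)^2=\mu^{-2}.$$
Therefore $\|h\|_2/E\le32q/(3\mu\Gamma)\le11\Lambda$.

*Lower bound.* We already know that $K\ge\Delta^{-1/2}$. Suppose the first $k$ columns of $B$ have nonpositive mutual inner products. Suppose also that $By=0$, where $y_1=\dots=y_k=1$, all other entries lie in $[0,1]$, and $\xi(y)>0$. Replace the first $k$ entries by $a=(1+\xi(y)/k)^{1/q}$. The resulting vector $h$ has $\xi(h)=0$, $\|h\|_2\ge a\sqrt k$, and $\|Bh\|_2\le(a-1)\sqrt k$. By Lemma 9,
$$K\ge\frac a{a-1}\ge\frac1{\ln a}\ge\frac{qk}{\xi(y)}. \tag{17}$$

If $g>2k$, then $\Delta>1/2$, so $\Lambda\le\sqrt2\,\Delta^{-1/2}\le\sqrt2K$. If $1\le g\le2k$, take $B=S_{\lceil M\rceil}$ and the all-ones vector $y$. Then $\xi(y)=\lceil g\rceil\le2g$ and $1/\mu\le4k$, so (17) gives $K\ge q/(8\mu g)$.

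Finally, let $g<1$. Choose $b\in[\sqrt g,\min\{1,\sqrt{2g}\}]$ with
$$b^2-g=(b-g)^2/k.$$
Such a $b$ exists: the left side is at most the right side at the left endpoint, and the reverse holds at the right endpoint because $k\ge2$. Put $\beta=1-(b-g)/k\in(0,1)$ and $v=B_{2k}(1_k,\beta1_k)$. Then
$$k+k\beta=M-b,\qquad k+k\beta^2=M-2b+b^2,$$
and hence
$$\|v\|_2^2=\mu M(M-2b+b^2)-\mu(M-b)^2=b^2.$$

Append the unit column $-v/b$ to $B_{2k}$. Its inner product with each of the first $k$ columns is $-\mu$. Its inner product with each of the next $k$ columns is $-\mu+\mu M(b-g)/(kb)$, which lies in $[-\mu,\mu]$ because $0\le M(b-g)\le2kb$. The new matrix has the null vector $y=(1_k,\beta1_k,b)$. By (7) and concavity of $\psi$,
$$0<g\le\xi(y)=k\beta^q+b^q-k\le\psi(b)+qg\le\sqrt2\,\Gamma.$$
Since $1/\mu<2k$, (17) gives $K\ge q/(2\sqrt2\,\mu\Gamma)$. □

*Proof of Theorem 6.* Let $g\to0$. In view of Lemma 9 and $K\ge\Delta^{-1/2}$, it suffices to consider $B,h$ as in Lemma 10 with $E\le\sqrt\Delta\|h\|_2$. All limits below are uniform over such pairs.

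From $E^2\le\Delta(M+E^2)$, we get $E\to0$. Thus $\delta\to0$, and $V\to0$ by (14), since $q<1$. For $i\le2k$, the first limit gives $\max\{u_i,t\}\to1$, while (15) gives
$$(\max\{u_i,t\}-u_i)^2=(t-r_i)^2\le V.$$
Hence $u_i\to1$ for all $i\le2k$.

Rescale $h$, and with it $u$, $\rho$, and $E$, so that $\sum_{i\le2k}u_i=2k$. Then $v=(u_i-1)_{i\le2k}$ has zero sum and tends to $0$. Using $\xi(h)\le0$ and $|s^q-1|\le|s-1|$, we find
$$\rho^q\le\sum_{i>2k}u_i^q\le\sum_{i\le2k}|u_i^q-1|\le\sqrt{2k}\,\|v\|_2. \tag{18}$$
Put $\alpha=\sqrt\Delta\|h_{\mathcal U}\|_2$ and $R=(\alpha^2+\|v\|_2^2)^{1/2}$, so that $R\to0$. Since $2k\mu\ge1$, inequality (6) gives $\|Bh_{\mathcal U}\|_2^2\ge\alpha^2+2k\mu\|v\|_2^2\ge R^2$. Consequently,
$$E\ge R-\rho,\qquad \sqrt\Delta\|h\|_2\le\alpha+\rho\le R+\rho.$$
By (18), $\rho=O(R^{1/q})=o(R)$. This proves $K\sqrt\Delta\to1$.

If $q\le1/2$, then (18) gives $\rho=O(\|v\|_2^2)$. For sufficiently small $g$, it follows that $R-\alpha\ge\|v\|_2^2/(2R)\ge2\rho$. Then $E\ge\alpha+\rho\ge\sqrt\Delta\|h\|_2$, and so $K=\Delta^{-1/2}$.

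If $q>1/2$, fix any $\mu$ satisfying (2). The Gram matrix of $B_{2k}$ is positive definite. For sufficiently small $\theta\in(0,\mu]$, we can therefore append a unit column having inner product $-\theta$ with each existing column. Call the result $B$, and for small $s>0$ take
$$h=\big((1+s)1_k,\ (1-s)1_k,\ b\big),\qquad b^q=k\big((1+s)^q-(1-s)^q\big).$$
Then $\xi(h)=0$ and
$$\|Bh\|_2^2-\Delta\|h\|_2^2=4k^2\mu s^2-4k\theta b+(1-\Delta)b^2.$$
Since $b$ has order $s^{1/q}$ and $1/q<2$, this is negative for small $s$. Lemma 9 gives $K>\Delta^{-1/2}$. □

## D. REFERENCES

[1] G. Pope, C. Studer, and M. Baes, "Coherence-based recovery guarantees for generalized basis-pursuit de-quantizing," *Proc. IEEE ICASSP*, 2012.

[2] L. Jacques, D. K. Hammond, and M. J. Fadili, "Dequantizing compressed sensing: When oversampling and non-Gaussian constraints combine," *IEEE Trans. Inf. Theory*, vol. 57, no. 1, 2011.

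[3] D. L. Donoho, M. Elad, and V. N. Temlyakov, "Stable recovery of sparse overcomplete representations in the presence of noise," *IEEE Trans. Inf. Theory*, vol. 52, no. 1, 2006.

[4] P. Tseng, "Further results on stable recovery of sparse overcomplete representations in the presence of noise," *IEEE Trans. Inf. Theory*, vol. 55, no. 2, 2009.

[5] T. T. Cai, L. Wang, and G. Xu, "Stable recovery of sparse signals and an oracle inequality," *IEEE Trans. Inf. Theory*, vol. 56, no. 7, 2010.

[6] C. Studer and R. G. Baraniuk, "Stable restoration and separation of approximately sparse signals," *Appl. Comput. Harmon. Anal.*, vol. 37, no. 1, 2014.

[7] T. T. Cai and A. Zhang, "Compressed sensing and affine rank minimization under restricted isometry," *IEEE Trans. Signal Process.*, vol. 61, no. 13, 2013.

[8] P. Li and W. Chen, "Signal recovery under cumulative coherence," arXiv:1806.10790, 2018.

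[9] W. Wang, F. Zhang, Z. Wang, and J. Wang, "Coherence-based performance guarantee of regularized $\ell_1$-norm minimization and beyond," arXiv:1812.03739, 2018.

[10] R. Gribonval and M. Nielsen, "Highly sparse representations from dictionaries are unique and independent of the sparseness measure," *Appl. Comput. Harmon. Anal.*, vol. 22, no. 3, 2007.

[11] R. Gribonval, R. M. Figueras i Ventura, and P. Vandergheynst, "A simple test to check the optimality of a sparse signal approximation," *Signal Processing*, vol. 86, no. 3, 2006.

[12] Z.-L. Dong, X. Yang, and Y.-H. Dai, "A unified recovery bound estimation for noise-aware $\ell_q$ optimization model in compressed sensing," arXiv:1609.01531, 2016.

[13] S. Foucart and M.-J. Lai, "Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$," *Appl. Comput. Harmon. Anal.*, vol. 26, no. 3, 2009.

[14] C.-B. Song and S.-T. Xia, "Sparse signal recovery by $\ell_q$ minimization under restricted isometry property," *IEEE Signal Process. Lett.*, vol. 21, no. 9, 2014.

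[15] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Trans. Inf. Theory*, vol. 60, no. 1, 2014.

[16] M. E. Davies and R. Gribonval, "Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$," *IEEE Trans. Inf. Theory*, vol. 55, no. 5, 2009.
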